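\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Robust Chinese Remainder Theorem Beyond the Multi-Stage Bound: An Algorithm and a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-stage robust Chinese remainder theorem (CRT) reconstructs an integer from erroneous remainders by processing the moduli in groups. Let $g/4$ be the largest uniform error bound that any grouping, with any number of stages, provides. The moduli may tolerate larger errors in principle. In this paper, we determine the worst-case cost of using this extra tolerance. We first give a min-max formula for $g$ and compute an optimal grouping in polynomial time. For an error level $\tau\geq g/4$, let $s=4\tau-g+1$, and let $n$ be the input length in bits. We then give an algorithm for arbitrary moduli that runs in time $2^{O(s)}n^{O(1)}$ and finds the folding numbers whenever the data determine them. It is polynomial for $\tau\leq g/4+O(\log n)$. Our main result is the converse. Under the randomized exponential time hypothesis, no polynomial-time algorithm for general moduli can replace $\log n$ here by a faster growing function. This holds even for moduli that determine the folding numbers at $\kappa$ times the error level, for any fixed $\kappa$. When $\tau<g/3$, our algorithm lists all integers consistent with the data in time $2^sn^{O(1)}$, and under the strong exponential time hypothesis the base $2$ is optimal even for deciding whether there is one.
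\end{abstract}

\section{Introduction}

In phase unwrapping and in frequency estimation from undersampled waveforms, a large integer is observed only through noisy remainders \cite{xiawang,li}. The Chinese remainder theorem (CRT) \cite{ore} recovers any nonnegative integer below the least common multiple (lcm) of the moduli from exact remainders, but an error of one unit can move its answer across the whole range. Robust versions of the CRT prevent this by using factors that the moduli share. For moduli that are pairwise co-prime integers times a common factor, errors below a quarter of that factor can be tolerated \cite{li,wang}, and the quarter is sharp \cite{xu}.

Xiao, Xia and Wang \cite{xxw} treated arbitrary moduli. They obtained a single stage bound in terms of pairwise greatest common divisors (gcd), and showed that it can be raised by reconstructing first within groups of moduli and then across the groups. They gave a grouping algorithm for some cases, and left open how to choose the groups and the number of stages in general. The multi-stage method was recently carried over to matrix moduli \cite{guomd}. Other works characterize exactly when the data determine the folding numbers, also for reduced ranges and non-uniform errors \cite{huo,hxiao,guoexact}, or optimize the choice of the moduli \cite{yan}. For general moduli, the exact characterizations do not come with a polynomial-time decoder. Two questions thus arise from \cite{xxw}. What is the best bound that grouping can give? And is this bound a weakness of the method, or does it limit every efficient algorithm?

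In this paper, we answer both questions, the second under a standard complexity hypothesis. We first show that the best multi-stage bound $g/4$ is given by a min-max formula and is attained by a greedy grouping (Theorem~\ref{th:group}). We then measure an integer error level $\tau$ by its \emph{excess}
\begin{equation}\label{eq:s}
s=\max(0,\,4\tau-g+1),
\end{equation}
so that the multi-stage guarantee covers exactly the case $s=0$. We give a reconstruction algorithm with running time $2^{O(s)}n^{O(1)}$, where $n$ is the input length (Theorem~\ref{th:alg}). The exponential factor depends on neither the number nor the size of the moduli. Finally, we prove that the exponent cannot be reduced to $o(s)$ under the randomized exponential time hypothesis (ETH), even when $\tau$ is any fixed factor below the level at which uniqueness fails (Theorem~\ref{th:hard}). Under this hypothesis, the limit of polynomial-time robust reconstruction for general moduli is therefore
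\[
\tau=g/4+\Theta(\log n).
\]
The lower bound is a worst-case statement over the moduli and the errors. It does not exclude better algorithms for special families of moduli.

The closest earlier hardness result is that of Deppert, Jansen and Klein \cite{fuzzy}: finding an integer whose remainders lie in given intervals is NP-hard. That statement does not locate the error level at which hardness begins, and does not concern moduli with guaranteed uniqueness. For general lattices, hardness of decoding inside the uniqueness radius is known \cite{hecht,kudria}, and exponential lower bounds are known for larger radii \cite{bennett,aggarwal}. We need uniqueness, a linear number of binary unknowns, and moduli that stay within an additive term of the multi-stage bound, all at once. Our reduction is therefore built directly. It borrows signed combinations of local assignments from \cite{dkrs}, random isolation from \cite{vv,dfr}, and the idea of packing many unknowns into one integer by the CRT from reductions such as \cite{lagarias}. Measuring complexity by the excess over a guaranteed value goes back to \cite{mahajan}.

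The remaining sections are as follows. Section~\ref{sec:group} states the problem and solves the grouping problem. Section~\ref{sec:alg} gives the algorithm above the multi-stage bound. Section~\ref{sec:moduli} constructs moduli on which each unit of excess carries one binary unknown. Section~\ref{sec:hard} proves the lower bound under uniqueness, and Section~\ref{sec:end} concludes.

\section{Optimal Grouping in Multi-Stage Robust CRT}\label{sec:group}

Let $M_1,\ldots,M_L$ be positive integers, $L\geq2$. For a nonempty set $\cA$ of indices, write $\delta_\cA=\lcm(M_i:i\in\cA)$, and let $\delta$ be the lcm of all the moduli. An integer $N$ with $0\leq N<\delta$ has remainders $r_i$ and folding numbers $n_i$ given by
\[
N=n_iM_i+r_i,\qquad 0\leq r_i<M_i .
\]
An \emph{input} consists of the moduli, an integer $\tau\geq0$, and integers $\tilde r_i$ with $0\leq\tilde r_i<M_i$. Its length in binary is $n$. We call $N$ \emph{consistent} if $|\tilde r_i-r_i|\leq\tau$ for all $i$. As in \cite{xxw}, the task is to find the folding numbers, after which each $n_iM_i+\tilde r_i$ is within $\tau$ of $N$. We write $[x]$ for a nearest integer to $x$, and $\|x\|=|x-[x]|$. Logarithms are to base $2$ unless indicated.

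Let $d$ be the least positive value of
\[
\max_i y_iM_i-\min_i y_iM_i,\qquad y\in\Z^L .
\]
Exact conditions for uniqueness are given in \cite{hxiao,guoexact}. We need only the following sufficient one.

\begin{lemma}\label{lem:unique}
If $4\tau<d$, then all consistent integers have the same folding numbers.
\end{lemma}
\begin{IEEEproof}
For consistent $N$ and $N'$, the numbers $(n_i-n_i')M_i=N-N'-(r_i-r_i')$ lie in an interval of length $4\tau$. Hence they are all equal. Their common value is a multiple of $\delta$ of absolute value less than $\delta$, so it is zero.
\end{IEEEproof}

The building block of the multi-stage robust CRT is the following.

\begin{proposition}[{\cite[Corollary 1]{xxw}}]\label{prop:single}
If there is a reference index $i$ with $4\tau<\gcd(M_i,M_j)$ for all $j\neq i$, then the folding numbers can be determined from the erroneous remainders.
\end{proposition}

Applied to a group $\cA$, it gives $N\bmod\delta_\cA$ with error at most $\tau$, which serves as an erroneous remainder in the next stage. We describe all the resulting schemes as follows. Fix a positive integer $T$. A \emph{$0$-stage group at level $T$} is a singleton. A \emph{$k$-stage group at level $T$} is a union of $(k-1)$-stage groups $\cA_1,\ldots,\cA_l$ at level $T$ such that
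\[
\gcd(\delta_{\cA_1},\delta_{\cA_j})\geq T\qquad\text{for }2\leq j\leq l .
\]
Groups may overlap, and $l=1$ passes a group on unchanged. Let $g_k$ be the largest $T$ for which $\{1,\ldots,L\}$ is a $k$-stage group at level $T$. Then $\tau<g_k/4$ is the best uniform bound that $k$ stages provide. Define
\begin{equation}\label{eq:g}
g=\min_{\mathcal P}\ \max_{\cA\neq\cB\in\mathcal P}\gcd(\delta_\cA,\delta_\cB),
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\ldots,L\}$ into at least two blocks. The \emph{greedy grouping} starts from the singletons and repeatedly joins two groups with the largest $\gcd(\delta_\cA,\delta_\cB)$.

\begin{theorem}\label{th:group}
We have $\max_kg_k=g_{L-1}=g$, and $g$ is the smallest gcd used by the greedy grouping. For each $k\leq L-1$, the value $g_k$ and a grouping that attains it can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
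Let $\mathcal P$ attain (\ref{eq:g}) and let $T>g$. Subsets of different blocks of $\mathcal P$ have lcm's whose gcd is at most $g$. By induction on $k$, every $k$-stage group at level $T$ therefore lies in one block. Hence $g_k\leq g$. On the other hand, each gcd used by the greedy grouping is the inner maximum in (\ref{eq:g}) for some partition. So the smallest of them, $T_0$, satisfies $g\leq T_0\leq g_{L-1}$. This proves the first statement.

For the second, fix $T$ and put $\cS_i^0=\{i\}$. Let $\cS_i^k$ be the union of $\cS_i^{k-1}$ and all the $\cS_j^{k-1}$ with $\gcd(\delta_{\cS_i^{k-1}},\delta_{\cS_j^{k-1}})\geq T$. Each $\cS_i^k$ is a $k$-stage group at level $T$. Enlarging two groups cannot decrease their gcd, so by induction every $k$-stage group at level $T$ is contained in some $\cS_i^k$. Thus $g_k\geq T$ if and only if some $\cS_i^k$ contains all the indices. Bisection on $1\leq T\leq\delta$ finds $g_k$.
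\end{IEEEproof}

\begin{example}
For the moduli $\{180,220,486,513\}$ of \cite{xxw}, the greedy grouping uses the gcd's $27$, $20$ and $18$. No other grouping and no further stage improves the bound $18/4$ found there.
\end{example}

\section{Robust CRT Above the Multi-Stage Bound}\label{sec:alg}

We begin with an example. For the moduli $\{63,77,99\}$, the pairwise gcd's are $7$, $9$ and $11$, and $g=11$. So the multi-stage guarantee ends at $\tau=2$. However, $d=18$. Indeed, the differences among three multiples of the moduli have the form $7x$, $9y$, $11z$ with sum zero, and the smallest nontrivial such relation is $7-18+11=0$.

Take $\tau=3$, $N=430$, and the erroneous remainders $(53,48,31)$ in place of $(52,45,34)$. The last two true remainders differ by a multiple of $11$, and both $11$ and $22$ fit the data. Rounding $17/11$ selects the wrong one. If we keep both, we obtain $N=430$ or $N\in\{127,128\}$, and the first remainder rejects the second alternative.

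Keeping two alternatives at every merge could produce $2^{L-1}$ branches. We show that a suitable order of the merges bounds their number by $2^s$. With a group $\cA$ we keep an integer interval $I_\cA$, which stands for the condition $N\in I_\cA+\delta_\cA\Z$. Its length is $\ell_\cA=\max I_\cA-\min I_\cA$.

\begin{lemma}\label{lem:merge}
Let $h=\gcd(\delta_\cA,\delta_\cB)$. For $t\in\Z$, choose $y_t$ with $y_t\equiv0\pmod{\delta_\cA}$ and $y_t\equiv-th\pmod{\delta_\cB}$, and put $I^t=y_t+(I_\cA\cap(I_\cB+th))$. Then
\[
(I_\cA+\delta_\cA\Z)\cap(I_\cB+\delta_\cB\Z)=\bigcup_t\,(I^t+\delta_{\cA\cup\cB}\Z).
\]
At most $1+\lfloor(\ell_\cA+\ell_\cB)/h\rfloor$ of the $I^t$ are nonempty, and each has length at most $\min(\ell_\cA,\ell_\cB)$. If exactly two are nonempty, each has length at most $\ell_\cA+\ell_\cB-h$.
\end{lemma}
\begin{IEEEproof}
For $a\in I_\cA$ and $b\in I_\cB$, the congruences $N\equiv a\pmod{\delta_\cA}$ and $N\equiv b\pmod{\delta_\cB}$ are solvable exactly when $a-b=th$ for some $t$. The solution is then $y_t+a$ modulo $\delta_{\cA\cup\cB}$. This gives the identity. The set $I^t$ is nonempty exactly when $th$ lies in $I_\cA-I_\cB$, an interval of length $\ell_\cA+\ell_\cB$.

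For the last claim, let $I^t$ and $I^{t+1}$ be nonempty, with $I_\cA=[a,a']$ and $I_\cB+th=[b,b']$. The two intersections lie in $[a,b']$ and $[b+h,a']$, whose lengths add up to $\ell_\cA+\ell_\cB-h$.
\end{IEEEproof}

To \emph{merge} $\cA$ and $\cB$ is to replace them by $\cA\cup\cB$ and continue separately with each nonempty $I^t$. A branch ends if there is none. Call the pair \emph{safe} if $h>\ell_\cA+\ell_\cB$, so that there is at most one. The algorithm is as follows.

\begin{itemize}
\item \textbf{Step 1:} Compute $g$. Start with the singletons and $I_{\{i\}}=[\tilde r_i-\tau,\tilde r_i+\tau]\cap[0,M_i-1]$.
\item \textbf{Step 2:} Merge safe pairs as long as there are any. If one group remains, output its interval, reduced modulo $\delta$, and end the branch.
\item \textbf{Step 3:} If $g>3\tau$, merge a pair with the largest gcd, and return to Step 2 in each branch.
\item \textbf{Step 4:} If $g\leq3\tau$, let $\Lambda=\lcm(1,2,\ldots,4\tau)$. For $x=0,\ldots,\Lambda-1$, check whether every $I_\cA$ contains an integer $a_\cA\equiv x\pmod{\gcd(\delta_\cA,\Lambda)}$. For the first such $x$, output the solution $0\leq N<\delta$ of the congruences $N\equiv a_\cA\pmod{\delta_\cA}$.
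\end{itemize}

\begin{theorem}\label{th:alg}
For every input, the algorithm finds a consistent integer, or shows that none exists, in time $81^sn^{O(1)}$. If $g>3\tau$, it runs in time $2^sn^{O(1)}$ and outputs all the consistent integers as at most $2^s$ intervals, on each of which the folding numbers are constant.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:merge}, merging preserves the set of consistent integers, and all lengths stay at most $2\tau$. Each $I_\cA$ lies in a single translate $I_{\{i\}}+yM_i$ for every $i\in\cA$. So the folding numbers are constant on an output interval. A branch has at most $L-1$ merges, each taking polynomial time.

\textbf{Case A:} $g>3\tau$. The pair chosen in Step 3 is not safe, and its gcd $h$ is at least $g$ by (\ref{eq:g}). Hence
\begin{equation}\label{eq:window}
g\leq h\leq4\tau .
\end{equation}
Since $2h>4\tau$, the merge has at most two outcomes. Call it a \emph{fork} if it has two. We claim that the forks along one branch have different values of $h$.

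Call a group \emph{narrow} if its interval has length at most $4\tau-g$. A narrow group forms a safe pair with any other group with which its gcd is at least $g$, because $(4\tau-g)+2\tau<g$. A fork with value $h$ creates a narrow group whose lcm is divisible by $h$. Every later group that contains it has these two properties as well.

Suppose that a later fork has the same value $h$. Both of its groups have lcm divisible by $h$, and at least one of them differs from the group that now contains the earlier narrow group. These two form a safe pair. This is impossible, since Step 3 is reached only when there is no safe pair. The claim follows.

Exactly $s$ integers satisfy (\ref{eq:window}). So each branch has at most $s$ forks, and there are at most $2^s$ branches.

\textbf{Case B:} $g\leq3\tau$, so that $\tau<s$. If Step 4 is reached, each $\gcd(\delta_\cA,\delta_\cB)$ with $\cA\neq\cB$ is at most $4\tau$ and hence divides $\Lambda$. If $N$ is consistent, then $x=N\bmod\Lambda$ passes the check. Conversely, if $x$ passes, then $a_\cA\equiv x\equiv a_\cB$ modulo $\gcd(\delta_\cA,\delta_\cB)$ for all pairs. The congruences are then solvable \cite{ore}, and the solution is consistent. Finally, $\lcm(1,\ldots,y)<3^y$ for all $y\geq1$ \cite{hanson}, so $\Lambda<81^\tau<81^s$.
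\end{IEEEproof}

\begin{corollary}\label{cor:log}
Fix $c>0$. On inputs with $\tau\leq g/4+c\log n$, the folding numbers can be found in polynomial time whenever the data determine them, and in particular whenever there is a consistent integer and $4\tau<d$.
\end{corollary}

\section{A Construction of Moduli with Small Excess}\label{sec:moduli}

In Case A above, each integer between $g$ and $4\tau$ causes at most one fork on a branch. We now build moduli in which each of $4\tau-1,\ldots,4\tau-m$ carries one binary unknown. Redundant moduli then impose prescribed conditions on these unknowns.

A \emph{test} is a pair $(\alpha,\beta)\in\mathbb Q^m\times\mathbb Q$, where $m\geq1$. For tests $(\alpha_j,\beta_j)$, $1\leq j\leq J$, and $z\in\{0,1\}^m$, put
\[
\dev(z)=\max_j\|\alpha_j\cdot z-\beta_j\|,
\]
with $\dev(z)=0$ if $J=0$. By negating a test and shifting $\beta_j$ by an integer, we may assume $0\leq\beta_j\leq1/2$. Fix an integer $C\geq16$. We call the tests \emph{$C$-rigid} if for every nonzero $v\in\{-C,\ldots,C\}^m$ there is a $j$ with $\|\alpha_j\cdot v\|\geq1/3$. The integer $n_0\geq1$ below serves only to lengthen the input.

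\begin{itemize}
\item \textbf{Step 1:} Put $K=m+4C$ and $q=3(m+J)C^2$. Let $q_0,\ldots,q_m$ be the first $m+1$ primes above $q$, and let $\Pi$ be their product. Put $\alpha'_{ji}=[q_i\alpha_{ji}]/q_i$ for $1\leq i\leq m$.
\item \textbf{Step 2:} Choose distinct numbers $\gamma_1,\ldots,\gamma_J$ with
\begin{equation}\label{eq:gamma}
\gamma_j\in\sum_{i=1}^m\alpha'_{ji}+\frac1{q_0}\Z,\qquad\Big|\gamma_j-\frac2C\Big|\leq\frac Jq .
\end{equation}
There are at least $J$ choices for each. Then $1/C\leq\gamma_j\leq4/C$, and $w_j=\Pi\gamma_j$ is a positive integer.
\item \textbf{Step 3:} Put
\[
V=2^{n_0}(2Km)!\;\Pi\, w_1\cdots w_J,\qquad U=V^2,\qquad W=KU,\qquad\tau=W/2,
\]
and $f_i=U/i-1$, $h_i=2W/i-1$ for $1\leq i\leq m$.
\item \textbf{Step 4:} Take the following $1+3m+J$ moduli and erroneous remainders:
\[
\begin{array}{ll}
M_0=(K-1)Wq_0,\qquad&\tilde r(M_0)=2\tau,\\
A_i=if_ih_i,&\tilde r(A_i)=\tau,\\
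B_i=Wq_ih_i,&\tilde r(B_i)=3\tau,\\
E_i=(K-1)Uf_i,&\tilde r(E_i)=\tau,\\
P_j=W/\gamma_j,&\tilde r(P_j)=2\tau+\lfloor\beta_jP_j\rfloor .
\end{array}
\]
\end{itemize}

Write $r(M)$ for the remainder of $N$ modulo $M$, and define
\[
z(N)_i=\frac{r(B_i)-r(M_0)}W,\qquad1\leq i\leq m .
\]
A difference of two remainders is determined by the folding numbers, and hence so is $z(N)$.

\begin{theorem}\label{th:embed}
For fixed $C$, the construction takes time polynomial in $m$, $n_0$ and the length of the tests. It gives an input of length $n\geq n_0$ with the following properties.
\begin{enumerate}
\item $g\geq g_4\geq4\tau-m>3\tau$. In particular, $s\leq m+1$.
\item If $z\in\{0,1\}^m$ and $\dev(z)\leq1/C-1/C^2$, then $z=z(N)$ for some consistent $N$.
\item If $N$ is consistent, then $z(N)\in\{0,1\}^m$ and $\dev(z(N))<1/C+1/C^2$.
\item If the tests are $C$-rigid, then $d\geq C\tau/8$.
\end{enumerate}
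\end{theorem}
\begin{IEEEproof}
The primes $q_i$ and the number $2Km$ are polynomially bounded, so all the integers have polynomial length. The number $P_j=W\Pi/w_j$ is an integer dividing $W\Pi$, and
\begin{equation}\label{eq:P}
P_j\geq C\tau/2\geq8\tau>q .
\end{equation}
The other moduli also exceed $8\tau$. Hence $\tau\leq\tilde r(M)<M-\tau$ for every modulus $M$, and the consistency condition at $M$ is equivalent to $\|(N-\tilde r(M))/M\|\leq\tau/M$.

The numbers $f_i$ and $h_i$ are congruent to $-1$ modulo $V$, so they are co-prime to $V$, and they are at least $V-1>7KC$. They are also pairwise co-prime. Indeed, $if_i=U-i$ and $lh_l=2KU-l$, so a prime dividing two of them divides a nonzero number $i-l$ or $2Ki-l$. It is then at most $2Km$ and divides $V$, which is impossible.

We first prove 1). In the first stage, join $A_i$ and $B_i$, which have the common divisor $ih_i=4\tau-i$. In the second, add $E_i$, which has the divisor $Uf_i>4\tau$ in common with $\lcm(A_i,B_i)$. The lcm of each resulting group is divisible by $\lcm(KU,(K-1)U)=(K-1)W>4\tau$, and so is $M_0$. The third stage joins all these groups with $M_0$ as the reference. The lcm is now divisible by $W\Pi$ and hence by every $P_j$, so by (\ref{eq:P}) the fourth stage adds all the $P_j$. Since $\tau>m$, this proves 1).

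For the other parts, we describe the multiples of $M_0$ that have small residues modulo the $A_i$, $B_i$ and $E_i$.

\emph{Claim 1.} For each $v\in\Z^m$ there is a multiple $X$ of $M_0$ such that, for all $i$,
\begin{equation}\label{eq:pattern}
X\equiv-(W-i)v_i\ (\mathrm{mod}\ A_i),\quad X\equiv Wv_i\ (\mathrm{mod}\ B_i),\quad X\equiv-(W-U)v_i\ (\mathrm{mod}\ E_i).
\end{equation}
Every such $X$ satisfies
\begin{equation}\label{eq:probe}
X/P_j\equiv\alpha'_j\cdot v\pmod1\qquad\text{for all }j .
\end{equation}

To see this, take $X=WY$, where
\[
Y\equiv0\ (\mathrm{mod}\ (K-1)q_0),\qquad Y\equiv v_i\ (\mathrm{mod}\ q_ih_i),\qquad WY\equiv-(W-U)v_i\ (\mathrm{mod}\ f_i).
\]
These moduli are pairwise co-prime, since $q_i>K$ and $(K-1)\Pi$ divides $V$, and $W$ is invertible modulo $f_i$. So $Y$ exists. The congruence modulo $B_i$ in (\ref{eq:pattern}) is immediate. The one modulo $E_i$ holds modulo $f_i$, and both sides vanish modulo $(K-1)U=W-U$. The one modulo $A_i$ holds modulo $i$ because $i\mid W$, modulo $f_i$ because $U\equiv i$, and modulo $h_i$ because $2W\equiv i$.

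Now let $X=WY$ be any multiple of $M_0$ that satisfies (\ref{eq:pattern}). Then $q_0\mid Y$ and $Y\equiv v_i\pmod{q_i}$. Since $X/P_j=Y\gamma_j$, (\ref{eq:gamma}) gives (\ref{eq:probe}).

\emph{Claim 2.} Let $X$ be a multiple of $M_0$, congruent to $x_A$, $x_B$, $x_E$ modulo $A_i$, $B_i$, $E_i$, where $|x_A|,|x_B|,|x_E|\leq CW$. Then there is an integer $v_i$ with $|v_i|\leq C$ and
\[
(x_A,x_B,x_E)=\big(-(W-i)v_i,\ Wv_i,\ -(W-U)v_i\big).
\]

Indeed, $W$ divides $M_0$ and $B_i$, $2W-i$ divides $A_i$ and $B_i$, and $(K-1)U$ divides $M_0$ and $E_i$. Hence
\[
x_B=Wv_i,\qquad x_A=Wv_i-(2W-i)a,\qquad x_E=-(K-1)Ub
\]
for integers with $|v_i|\leq C$ and $|a|,|b|\leq2C$. Modulo $f_i$ we have $x_A\equiv x_E$ and $i\equiv U$, and $U$ is invertible. So $f_i$ divides $Kv_i-(2K-1)a+(K-1)b$. This number has absolute value at most $7KC<f_i$, so it is zero. That is, $K(v_i-a)=(K-1)(a-b)$. Thus $K-1$ divides $v_i-a$, while $|v_i-a|\leq3C<K-1$. Hence $v_i=a=b$, which proves Claim 2.

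We need one estimate for 2) and 3). Suppose that $N\equiv X+W+t\pmod\delta$, where $|t|\leq m$ and $X$ is as in Claim 1 with $v=z\in\{0,1\}^m$. By (\ref{eq:probe}), the consistency condition at $P_j$ reads
\begin{equation}\label{eq:cond}
\Big\|\alpha'_j\cdot z+\frac{t-\lfloor\beta_jP_j\rfloor}{P_j}\Big\|\leq\frac{\gamma_j}2 .
\end{equation}
The left side differs from $\|\alpha_j\cdot z-\beta_j\|$ by at most $(2m+1)/q$. The right side differs from $1/C$ by at most $J/q$. These two errors add up to less than $1/C^2$.

For 2), take $X$ from Claim 1 with $v=z$, and let $N=(X+W)\bmod\delta$. Then $r(M_0)=2\tau$ and $r(B_i)=2\tau+2\tau z_i$, while $r(A_i)\in\{2\tau,i\}$ and $r(E_i)\in\{2\tau,U\}$. All of these are within $\tau$ of the data, and (\ref{eq:cond}) holds with $t=0$. So $N$ is consistent and $z(N)=z$.

For 3), let $N$ be consistent. Write $r(M_0)=W+t$ and $X=N-r(M_0)$. For $M=A_i,B_i,E_i$, we have $X\equiv r(M)-r(M_0)\pmod M$ and $|r(M)-r(M_0)|\leq3\tau$. So Claim 2 applies, with $v=z(N)$. The consistency conditions at $B_i$ and $A_i$ become
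\[
0\leq Wv_i+t\leq W,\qquad0\leq(W-i)v_i-t\leq W .
\]
Adding them gives $0\leq(2W-i)v_i\leq2W$, so $v_i\in\{0,1\}$. If $v_i=0$, they force $t=0$. If $v_i=1$, they force $-i\leq t\leq0$. Thus $|t|\leq m$, and (\ref{eq:cond}) gives 3).

For 4), suppose that there are multiples $y(M)$ of the moduli $M$, not all equal, in an interval of length less than $C\tau/8$. Put $X=y(M_0)$ and $x(M)=X-y(M)$. Claim 2 gives a vector $v\in\{-C,\ldots,C\}^m$, and (\ref{eq:probe}) holds. If $v\neq0$, rigidity gives a $j$ with
\[
\|\alpha'_j\cdot v\|\geq1/3-mC/q\geq1/4 .
\]
Then $|x(P_j)|\geq P_j/4\geq C\tau/8$, a contradiction. If $v=0$, then $x(A_i)=x(B_i)=x(E_i)=0$, and each $x(P_j)$ is a multiple of $P_j$ and hence zero by (\ref{eq:P}). Then all the $y(M)$ are equal, again a contradiction.
\end{IEEEproof}

This already shows that the factor $2^s$ in Theorem~\ref{th:alg} is the right one. The strong exponential time hypothesis (SETH) \cite{ip} states that for each $\epsilon>0$ there is a $k$ for which $k$-SAT with $m$ variables cannot be decided in time $2^{(1-\epsilon)m}m^{O(1)}$.

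\begin{corollary}\label{cor:seth}
For every $m\geq1$, there is an input with $g>3\tau$ and $s\leq m+1$ whose consistent integers have at least $2^m$ different vectors of folding numbers. Under SETH, for no $0<\epsilon<1$ can the existence of a consistent integer be decided deterministically in time $2^{(1-\epsilon)s}n^{O(1)}$ on the inputs with $g>3\tau$.
\end{corollary}
\begin{IEEEproof}
For the first statement, use no tests. For the second, take a $k$-CNF formula with $m$ variables and put $C=\max(16,k)$. The number $c_j(z)$ of true literals in clause $j$ is an affine function of $z$, so we can define a test by
\[
\alpha_j\cdot z-\beta_j=(C+1-2c_j(z))/C^2 .
\]
A satisfying assignment has $\dev(z)\leq1/C-1/C^2$. Any other assignment has $\dev(z)=1/C+1/C^2$. By Theorem~\ref{th:embed}, a consistent integer exists if and only if the formula is satisfiable, and $s\leq m+1$.
\end{IEEEproof}

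\section{A Lower Bound When the Folding Numbers Are Unique}\label{sec:hard}

The moduli in Corollary~\ref{cor:seth} need not determine the folding numbers, so one would not use them at that error level. The relevant question is whether reconstruction stays hard for moduli that do. Fix an integer $\kappa\geq1$, and call an input \emph{$\kappa$-separated} if it has a consistent integer and $d>4\kappa\tau$. By Lemma~\ref{lem:unique}, such moduli determine the folding numbers of every $N$ even at error level $\kappa\tau$. A randomized algorithm \emph{solves} such an input if it returns the folding numbers with probability at least $2/3$.

The randomized ETH states that, for some $\eta>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\eta\nu})$. By the sparsification lemma \cite{ipz}, an equivalent statement is obtained when $\nu$ is the number of clauses. We use that form.

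\begin{theorem}\label{th:hard}
Fix an integer $\kappa\geq1$.
\begin{enumerate}
\item Assume the randomized ETH, and let $\psi(n)/\log n\to\infty$. No randomized polynomial-time algorithm solves all $\kappa$-separated inputs with $\tau\leq g/4+\psi(n)$. Also, no randomized algorithm solves all $\kappa$-separated inputs in time $2^{o(s)}n^{O(1)}$.
\item Assume only that $\mathrm{NP}\neq\mathrm{RP}$, and let $\epsilon>0$. No randomized polynomial-time algorithm solves all $\kappa$-separated inputs with $\tau\leq g/4+n^\epsilon$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:embed}, we have to express a hard problem by $C$-rigid tests in few unknowns. The usual encoding of a choice among $Q$ values, with one unknown per value, is too long, since we can afford only $O(\log Q)$ unknowns. The next two lemmas give such an encoding, in which short integer vectors still decompose into a bounded number of choices. Throughout, $C\geq16$ and a prime $p>C$ are fixed, and implied constants may depend on them. The weight of a vector is its number of nonzero entries.

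\begin{lemma}\label{lem:sparse}
Given an integer $b\geq1$, one can construct in expected time $2^{O(b)}$ integers $\lambda$ and $m_0=O(b)$, matrices $F$ and $G$ over $\F_p$ with $m_0$ columns, and vectors $R(\sigma)\in\{0,1\}^{m_0}$ for $\sigma\in\F_p^b$, such that:
\begin{enumerate}
\item $FR(\sigma)=\sigma$ and $GR(\sigma)=0$ over $\F_p$;
\item for $\sigma\neq\sigma'$, the supports of $R(\sigma)$ and $R(\sigma')$ share fewer than $\lambda$ positions;
\item every nonzero $w\in\F_p^{m_0}$ with $Gw=0$ has weight greater than $2C^2\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a power of two $u$, put $\rho=\lceil2C^2\log_p(2pu^2)\rceil+1$. Since $\rho=O(\log u)$, we can fix $u>8p^2$ so large that
\begin{equation}\label{eq:u}
p^{\rho+1}e^{-u/(8p^2)}\leq1/4 .
\end{equation}
Let $\lambda=pb$ and $m_0=u^2\lambda$. Choose $F$ with $b$ rows and $G$ with $\rho\lambda$ rows uniformly at random. Let $H$ be the matrix of all these $b'=b+\rho\lambda\leq(\rho+1)\lambda$ rows.

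The number of vectors of weight at most $\omega=2C^2\lambda$ is at most $\binom{m_0}\omega p^\omega\leq(2pu^2)^\omega\leq p^{(\rho-1)\lambda}$. So 3) fails with probability at most $p^{-\lambda}$. A nontrivial combination of the rows of $H$ is a uniform vector. By Hoeffding's inequality, its weight is below $m_0/4$ with probability at most $e^{-m_0/8}$. By (\ref{eq:u}), this happens for some combination with probability at most $4^{-\lambda}$. Fix an $H$ for which neither failure occurs.

Let $Z\in\{0,1\}^{m_0}$ have independent entries, each equal to $1$ with probability $\theta=1/(4u)$. A $p$-th root of unity $\zeta\neq1$ satisfies $|1-\zeta|\geq4/p$, and so
\[
|1-\theta+\theta\zeta|=\big(1-\theta(1-\theta)|1-\zeta|^2\big)^{1/2}\leq e^{-1/(up^2)} .
\]
Let $Y$ be a set of at most $\lambda$ positions, and condition on the event $Z_Y=1$ that $Z$ equals $1$ on $Y$. Each nontrivial combination of the rows has at least $m_0/4-\lambda\geq m_0/8$ nonzero entries outside $Y$. So each nontrivial Fourier coefficient of the distribution of $HZ$ has absolute value at most $e^{-u\lambda/(8p^2)}$. By (\ref{eq:u}), these values add up to at most $1/4$. Fourier inversion gives
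\[
\tfrac34p^{-b'}\leq\Pr(HZ=y\mid Z_Y=1)\leq\tfrac54p^{-b'}\qquad\text{for all }y\in\F_p^{b'} .
\]
Using this for $|Y|=\lambda$ and for $Y=\emptyset$, we obtain $\Pr(Z_Y=1\mid HZ=y)\leq2\theta^\lambda$ whenever $|Y|=\lambda$.

Draw the $R(\sigma)$ independently, each from the distribution of $Z$ conditioned on $FZ=\sigma$ and $GZ=0$. Then 1) holds, and 2) fails with probability at most
\[
p^{2b}\binom{m_0}\lambda4\theta^{2\lambda}\leq4p^{2b}(e/16)^\lambda\leq4(p^2/4^p)^b<1/2 .
\]
Rejection sampling takes expected time $2^{O(b)}$. All the conditions can be checked by enumeration in time $2^{O(b)}$, and we repeat until they hold.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
Let $v=\sum_\sigma\xi_\sigma R(\sigma)$ with real $\xi_\sigma$ and $\sum_\sigma|\xi_\sigma|\leq C$. If $v$ is an integer vector and $Gv\equiv0\pmod p$, then $v\equiv\sum_\sigma[\xi_\sigma]R(\sigma)\pmod p$, and at most $2C$ of the $[\xi_\sigma]$ are nonzero.
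\end{lemma}
\begin{IEEEproof}
The last claim holds because $[\xi_\sigma]\neq0$ requires $|\xi_\sigma|\geq1/2$. Put $w=\sum_\sigma(\xi_\sigma-[\xi_\sigma])R(\sigma)$ and $\epsilon_\sigma=\|\xi_\sigma\|$. Then $w$ is an integer vector with $Gw\equiv0$. Also $\epsilon_\sigma\leq1/2$ and $\sum_\sigma\epsilon_\sigma\leq C$. At a position $x$ with $w_x\neq0$, the sum $\Sigma=\sum_\sigma\epsilon_\sigma R(\sigma)_x$ is at least $1$, and hence
\[
\sum_{\sigma\neq\sigma'}\epsilon_\sigma\epsilon_{\sigma'}R(\sigma)_xR(\sigma')_x\geq\Sigma^2-\Sigma/2\geq1/2 ,
\]
where the sum is over ordered pairs. By Lemma~\ref{lem:sparse}, part 2), the sum of the left side over all positions is at most $C^2\lambda$. So $w$ has weight at most $2C^2\lambda$, and part 3) gives $w\equiv0\pmod p$.
\end{IEEEproof}

A \emph{$(k,Q)$-system}, where $k,Q\geq2$, has $k$ variables, a list of at most $Q$ values for each variable, and a list of allowed pairs of values for each pair of variables. An assignment to a set of variables is \emph{valid} if all its pairs are allowed. A \emph{solution} is a valid assignment to all the variables.

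\begin{lemma}\label{lem:tests}
There is a constant $c$, independent of $k$ and $Q$, such that a $(k,Q)$-system can be converted in expected time $(kQ)^c$ into tests in $m\leq k^c\log Q$ unknowns with the following properties.
\begin{enumerate}
\item Each solution $a$ gives a $z\in\{0,1\}^m$ with $\dev(z)\leq1/(2C)$, from which $a$ can be read off in time $(kQ)^c$.
\item If there is at most one solution, the tests are $C$-rigid.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Below, $S$ and $T$ range over the sets of at most $6C$ variables, including the empty set. Let $\Omega_S$ be the set of valid assignments to $S$, and let $\Omega$ be the disjoint union of these sets. Then $|\Omega|\leq(kQ+1)^{6C}$, and $\Omega_\emptyset$ consists of the empty assignment $o$.

Let $b_0$ be the least integer with $p^{b_0}>(p|\Omega|)^{4C}$. Choose $\phi:\Omega\to\F_p^{b_0}$ such that the images of any at most $4C$ distinct elements are linearly independent. This can be done one value at a time, since at most $(p|\Omega|)^{4C}$ vectors are excluded at each step. For $a\in\Omega_S$, let $\sigma(a)$ be the list $(\phi(a|_T))_{T\subseteq S}$, padded with zeros to length $b=2^{6C}b_0=O(\log kQ)$.

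Apply Lemma~\ref{lem:sparse} with this $b$, and write $R_a=R(\sigma(a))$. Let $F_{S,T}$ consist of the rows of $F$ that correspond to the entry $T$ in the list for $S$. Thus $F_{S,T}R_a=\phi(a|_T)$ for $a\in\Omega_S$.

The unknown $z$ has one block $z_S\in\{0,1\}^{m_0}$ for each $S$. We use two kinds of tests. For the first kind, consider the congruences modulo $p$
\begin{equation}\label{eq:lin}
Gz_S\equiv0,\qquad F_{S,T}z_S\equiv F_{T,T}z_T\quad(T\subseteq S),\qquad F_{\emptyset,\emptyset}z_\emptyset\equiv\phi(o).
\end{equation}
For each scalar congruence $x\cdot z\equiv x_0$ among them, take the tests $(jx/p,\,jx_0/p)$ for $1\leq j<p$.

For the second kind, put
\[
\mathcal K_S=\Big\{\sum_{a\in\Omega_S}\xi_aR_a:\ \xi_a\in\mathbb R,\ \sum_a|\xi_a|\leq C\Big\}.
\]
This is a symmetric polytope containing $0$. For each $y\in\{-C,\ldots,C\}^{m_0}$ outside $\mathcal K_S$, a separating hyperplane gives a rational $\alpha$ with $\alpha\cdot y=1/2$ and $|\alpha\cdot R_a|\leq1/(2C)$ for all $a\in\Omega_S$. It can be found by linear programming. Take the test $(\alpha,0)$, acting on the block $z_S$.

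There are at most $(k+1)^{6C}$ blocks, and $(2C+1)^{m_0}=(kQ)^{O(1)}$. This gives the bounds on $m$ and on the time. For a solution $a$, take $z_S=R_{a|_S}$. It satisfies (\ref{eq:lin}) and has $\dev(z)\leq1/(2C)$. The blocks with $|S|=1$ identify $a$. This proves 1).

For 2), suppose that a nonzero $v\in\{-C,\ldots,C\}^m$ has $\|\alpha\cdot v\|<1/3$ for every test. We construct two solutions. If $x\cdot v\not\equiv0\pmod p$, then $\|jx\cdot v/p\|=(p-1)/(2p)\geq1/3$ for some $j$. So $v$ satisfies (\ref{eq:lin}) with $\phi(o)$ replaced by $0$. The tests of the second kind force $v_S\in\mathcal K_S$. By Lemma~\ref{lem:round}, there are functions $\mu_S:\Omega_S\to\F_p$ with
\[
v_S\equiv\sum_{a\in\Omega_S}\mu_S(a)R_a\pmod p,\qquad|\supp\mu_S|\leq2C .
\]
For $T\subseteq S$, the second congruence in (\ref{eq:lin}) becomes
\[
\sum_{a\in\Omega_S}\mu_S(a)\phi(a|_T)=\sum_{a'\in\Omega_T}\mu_T(a')\phi(a').
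\]
At most $4C$ elements of $\Omega$ occur in it. By the choice of $\phi$,
\begin{equation}\label{eq:marg}
\mu_T(a')=\sum_{a\in\Omega_S:\ a|_T=a'}\mu_S(a)\qquad\text{for all }a'\in\Omega_T .
\end{equation}
The third congruence gives $\mu_\emptyset=0$. Hence the values of each $\mu_S$ add up to zero.

Since $p>C$ and $v\neq0$, some $\mu_{S_0}$ is nonzero. The at most $2C$ assignments in its support can be told apart on a subset $S\subseteq S_0$ of at most $2C-1$ variables, and $\mu_S\neq0$ by (\ref{eq:marg}). As long as adding one or two variables to $S$ increases $|\supp\mu_S|$, add them. This happens at most $2C-1$ times. So $|S|\leq6C-3$ throughout, and all the sets considered have at most $6C$ elements.

Consider the final $S$ and any $S'\supseteq S$ with $|S'\setminus S|\leq2$. By (\ref{eq:marg}), each $a\in\supp\mu_S$ has an extension in $\supp\mu_{S'}$. The latter set is not larger than the former, so this extension is unique. Denote it by $a^{S'}$. If $S\subseteq S''\subseteq S'$, then $a^{S''}$ also has an extension in $\supp\mu_{S'}$, which must be $a^{S'}$.

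Now extend $a$ to all the variables by giving variable $i$ its value in $a^{S\cup\{i\}}$. On each pair $i,j$, the result agrees with the valid assignment $a^{S\cup\{i,j\}}$. So it is a solution. Finally, $\mu_S$ is nonzero and its values add up to zero, so its support has at least two elements. They extend to two different solutions, which proves 2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
Put $C=64\kappa$. Apply Lemma~\ref{lem:tests} and then Theorem~\ref{th:embed} to a $(k,Q)$-system with exactly one solution. The resulting input has
\begin{equation}\label{eq:excess}
s\leq k^c\log Q+1 .
\end{equation}
Since $1/(2C)\leq1/C-1/C^2$, there is a consistent $N$ for which $z(N)$ encodes the solution. Also $d\geq C\tau/8>4\kappa\tau$. So the input is $\kappa$-separated, and its folding numbers reveal the solution.

We may run this procedure on any system, with a time limit, and check the assignment that it returns. It then never accepts a system without solutions. Cutting off the construction at twice its expected time loses at most a factor $2$ in the success probability.

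Take a 3-CNF formula with $\nu$ clauses in which every variable occurs. Split the clauses into $k$ sets of at most $\lceil\nu/k\rceil$ each. Regard each set as one variable, whose values are the assignments to its Boolean variables that satisfy its clauses. Allow a pair of values if they agree on their common Boolean variables. This is a $(k,Q)$-system with $Q=8^{\lceil\nu/k\rceil}$, and its solutions correspond bijectively to the satisfying assignments.

We first prove 2). By \cite{vv}, a formula can be transformed in randomized polynomial time into a 3-CNF formula that is unsatisfiable if the original is, and otherwise has exactly one satisfying assignment with at least inverse polynomial probability. For the new formula, take $k=\nu$, $Q=8$ and $n_0=(m+1)^{\lceil1/\epsilon\rceil}$. The input has polynomial length, and $\tau-g/4\leq s\leq n^\epsilon$. An algorithm as in 2), repeated polynomially often, would put SAT in RP.

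We next prove 1). If either algorithm existed, there would be a constant $c_1$ with the following property: for every fixed $\Gamma$, all sufficiently long $\kappa$-separated inputs with $s\leq\Gamma\log n$ are solved in time $n^{c_1}$. Fix $k$ and take $n_0=Q$. By (\ref{eq:excess}), $s\leq(k^c+1)\log n$. So for large $Q$, a $(k,Q)$-system with exactly one solution is solved with constant probability in time $(kQ)^{c_2}$, where $c_2$ does not depend on $k$.

It remains to make the solution unique. For each variable in turn, choose $j$ uniformly from $\{0,\ldots,\lceil\log Q\rceil\}$, and keep each of its values independently with probability $2^{-j}$. Suppose that the variable takes $y\geq1$ different values in the solutions that have survived so far. When $2^{j-1}<y\leq2^j$, exactly one of these values is kept with probability
\[
y2^{-j}(1-2^{-j})^{y-1}\geq1/(2e)>1/6 .
\]
So a solvable system is left with exactly one solution with probability at least $(6\log Q+12)^{-k}$. Repeating $O((6\log Q+12)^k)$ times decides the formula with bounded error in time $2^{3c_2\nu/k+o(\nu)}$. For $k>3c_2/\eta$, this contradicts the randomized ETH.
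\end{IEEEproof}

\begin{remark}
In these inputs $\tau\geq(2Km)!$ and $4\tau-g\leq m$. So unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves all $\kappa$-separated inputs with $\tau\leq(1+\epsilon)g/4$, for any fixed $\epsilon>0$. The lower bounds also hold for algorithms that only return some $\hat N$ with $|\hat N-N|\leq\tau$. Indeed, the integer $N$ constructed in Theorem~\ref{th:embed} has $r(M_0),r(B_i)\in\{2\tau,4\tau\}$, and therefore $z(\hat N)=z(N)$.
\end{remark}

Individual error bounds $\tau_i$ for the remainders are considered in \cite{xxw,guoexact}. Steps 1 and 2 of Section~\ref{sec:alg} apply to them with $\tau_i$ in place of $\tau$. In this setting, even the logarithmic margin disappears.

\begin{corollary}\label{cor:nonuniform}
Fix an integer $\kappa\geq1$. Consider the inputs with individual bounds $\tau_i\geq1$ that have a consistent integer and satisfy $d>4\kappa\max_i\tau_i$, and whose moduli can be joined by merges that are safe for all data under the bounds $\tau_i-1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds the folding numbers for all of them.
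\end{corollary}
\begin{IEEEproof}
In the inputs used for Theorem~\ref{th:hard}, part 2), give $A_i$ the bound $\tau-\lfloor i/2\rfloor$ and the erroneous remainder $\tau+\lfloor i/2\rfloor$. The constructed $N$ has $r(A_i)\in\{2\tau,i\}$, so it stays consistent, and $d$ is unchanged. When all the bounds are lowered by one, the intervals of $A_i$ and $B_i$ have total length at most $4\tau-i-3$, so their merge is safe. The later merges in the proof of Theorem~\ref{th:embed}, part 1), carried out one pair at a time, have gcd's above $4\tau$ and are safe as well.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

We determined the best uniform error bound $g/4$ of the multi-stage robust CRT and showed how to compute an optimal grouping. We then showed that exceeding this bound costs at most a constant factor in running time per unit of error, for any set of moduli. Under the randomized ETH, this exponential growth cannot be avoided in the worst case, even when the folding numbers are unique with any fixed margin. Under that hypothesis, the optimally grouped method of \cite{xxw} is thus within an additive $\Theta(\log n)$ of the largest error level, measured from $g/4$, that a polynomial-time algorithm can guarantee for all moduli that determine the folding numbers. Our hard inputs use many long moduli. We have not determined whether the same threshold holds when the moduli are bounded by a polynomial in their number.

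\end{document}
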